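# Fraud Detection and Deterrence in Electronic Voting Machines under a Tampering Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the voting machine game of Vora and Kulkarni, the adversary can rewrite all $n$ votes. Deterring it requires a false-alarm probability of $p(1-p)$, where $p$ is its prior probability of winning. We study the game when the adversary can alter at most $k$ votes and, as in their work, leaves genuine wins untouched. We characterize the equilibrium missed-detection probability and the deterrence threshold for every $k$; their theorem is the case $k=n$. For independent votes and a quota rule, such as majority, we give an exact equilibrium in closed form. For independent votes and any winning set, we prove a lower bound on the threshold that suitable quota rules attain as the variance of the tally grows. In particular, for fixed $p$, their payoffs persist asymptotically whenever $k/\sqrt n\to\infty$. For i.i.d. votes and a trailing candidate under plurality, we find the critical fraction of altered votes. Under a regularity condition, and with a false-alarm level proportional to $p$, we also find the limiting payoff inside the critical window. Finally, we treat adversary types with overlapping winning sets.**

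## I. Introduction

An electronic voting machine (EVM) stores ballots in memory, and an investigator may have no other evidence of what the voters did. If this memory can be altered, the investigator (*detector*) must judge from the record alone whether to accept the result. How many votes must an *adversary* be able to change in order to profit? And how often must the detector annul an honest election to remove that profit?

Vora and Kulkarni [1] answered the second question for an adversary that can replace the entire record. Let $p$ be its prior probability of winning and $\gamma$ the bound on the false-alarm probability. Their Theorem 3.2 and Lemma 3.3 give the equilibrium missed-detection probability, winning probability and deterrence threshold as

$$P_M^*=(1-p)(1-\gamma/p)_+,\qquad P_W^*=(1-\gamma/p)_+,\qquad \gamma_D=p(1-p).\tag{1}$$

Their equilibrium attack discards a losing record and draws a fresh winning one. An adversary limited to $k$ changes cannot do this, and the shape of the winning set begins to matter.

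We extend (1) to every budget $k$, keeping the requirement of [1] that genuine wins are not altered. Theorem 3.1 characterizes the value for any vote distribution and winning set. From it we obtain three explicit results.

First, for independent votes and a quota rule, we show that for every $n$ and $k$,

$$P_M^*=a(1-\gamma/b)_+,\qquad \gamma_D=\frac{ab}{a+b}.$$

Here $a$ is the probability of a loss that $k$ changes can reverse, and $b$ is the probability of a win that $k$ changes can reverse (Theorem 3.3).

Second, for independent votes, a lower bound of the same form holds for *every* winning set (Theorem 3.5). The resulting threshold is asymptotically sharp (Theorem 4.1). With a million independent voters and $p=1/2$, a budget of 1554 votes forces $\gamma_D>0.249$ under any voting rule, against $0.25$ for an unlimited adversary.

Third, for i.i.d. votes and a trailing candidate under plurality, we find the fraction of votes above which the limits in [1, Theorem 4.2] survive, and below which the winning probability vanishes (Theorem 4.2). For regular distributions and $\gamma$ proportional to $p$, we resolve the transition on the scale $\sqrt n$ (Theorem 4.4).

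Testing against a distortion-limited adversary was developed by Barni, Tondi and Merhav [2], [3], [4]; related models appear in [5], [6]. Their asymptotic results concern error exponents, and our critical fraction is an analogue of the security margin in [3]. Yu [7] proves a central limit theorem for a related transport problem between two product measures. In our problem one measure is conditioned on a rare event. The use of level sets in minimax testing goes back to Huber and Strassen [8]. In the absence of a detector, Harper's theorem shows that majority best resists vote changes among balanced rules with fair binary votes; see Heilman [9]. One of our tools, Lemma 3.4, is a version of the blowing-up lemma. Its inductive method comes from [10], [11], [12], and its variance parameter is the spread constant of [13].

Section II sets up the game and Section III solves it. Section IV treats large elections, Section V treats several adversary types, and Section VI concludes.

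## II. Problem Formulation

### A. Notation

The candidates form the set $\mathcal C=\{0,\dots,q-1\}$. The true votes $X\in\mathcal C^n$ have law $P_X$, and $\mathbb P(\mathcal S)$ is the probability that $X\in\mathcal S$. The Hamming distance is $d$, and $\mathcal S^{+k}$ is the set of strings within distance $k$ of $\mathcal S$, with $\emptyset^{+k}=\emptyset$. We write $\hat P_x$ for the empirical distribution (type) of $x$, $\|\cdot\|$ for total variation distance, and $D$ for relative entropy in nats. The standard normal density and distribution function are $\phi$ and $\Phi$, and $u_+=\max\{u,0\}$.

We call the votes *independent* if $P_X=\prod_jP_j$ and no $P_j$ is a point mass. In that case we put

$$v_j=\max_{\mathcal A\subseteq\mathcal C}P_j(\mathcal A)(1-P_j(\mathcal A)),\qquad \sigma^2=\sum_{j=1}^n v_j\le n/4 .$$

### B. The manipulation game with a budget

Fix a winning set $\mathcal W\subseteq\mathcal C^n$ with $p=\mathbb P(\mathcal W)\in(0,1)$ and an integer $k\ge1$. The adversary sees $X$ and stores a record $Y$. The detector sees $Y$ and accepts it ($Z=H_0$) with probability $c(Y)$; otherwise it declares fraud ($Z=H_1$). As in [1],

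$$P_F=\mathbb P(Y=X,Z=H_1),\quad P_M=\mathbb P(Y\ne X,Z=H_0),\quad P_W=\mathbb P(Y\in\mathcal W,Z=H_0).$$

Let $\mathcal L=\mathcal W^{+k}\setminus\mathcal W$ be the set of reversible losses. The adversary's strategy set $Q_A^k$ consists of the kernels $Q_{Y|X}$ such that

- $Y=X$ if $X\notin\mathcal L$;
- $Y\in\mathcal W$ and $d(X,Y)\le k$ if $X\in\mathcal L$.

That $Y=X$ on $\mathcal W$ is the non-degeneracy requirement of [1, eq. (5)]. We study its removal in Section III-C. The other conditions, apart from the budget, cost the adversary nothing, since records outside $\mathcal W$ earn nothing. The same normalization is made in the proof of [1, Theorem 3.2].

On $Q_A^k$ we have

$$P_F=\mathbb E[1_{\mathcal L^c}(X)(1-c(X))],\quad P_M=\mathbb E[1_{\mathcal L}(X)c(Y)],\quad P_W=\mathbb E[1_{\mathcal W}(X)c(X)]+P_M.\tag{2}$$

Hence the detector's strategy set $Q_D=\{c:P_F\le\gamma\}$ does not depend on the adversary's choice.

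*Definition 2.1:* An equilibrium is a pair in $Q_A^k\times Q_D$ at which the adversary cannot raise $P_W$, and the detector cannot lower $P_M$, by deviating within its strategy set. The deterrence threshold $\gamma_D$ is the least level such that $P_W\le p$ in every equilibrium whenever $\gamma\ge\gamma_D$.

## III. Nash Equilibrium of the Game

We first reduce the game to the choice of a random set of accepted wins. Define

$$M(\gamma)=\min\big\{\mathbb E_{\mathbf S}\,\mathbb P(\mathbf S^{+k}\setminus\mathcal W)\;:\;\mathbb E_{\mathbf S}\,\mathbb P(\mathcal W\setminus\mathbf S)\le\gamma\big\},\tag{3}$$

where the minimum is over the laws of a random subset $\mathbf S\subseteq\mathcal W$.

*Theorem 3.1:* For every $P_X$, $\mathcal W$ and $k$, an equilibrium exists. Every equilibrium has $P_M^*=M(\gamma)$. If $M(\gamma)>0$, then $P_W^*=p-\gamma+M(\gamma)$; otherwise $P_W^*\le p$. The threshold $\gamma_D$ is the unique solution of $M(\gamma)=\gamma$. Moreover,

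$$M(\gamma)\le(1-p)(1-\gamma/p)_+,\qquad\gamma_D\le p(1-p),\tag{4}$$

with equality when $k=n$.

*Proof:* By (2), the adversary cannot affect $P_W-P_M$. The equilibria are therefore the saddle points of the bilinear function $P_M$ on a product of polytopes, and these exist by the minimax theorem.

Against $c$, the adversary obtains $P_M=\mathbb E[1_{\mathcal L}\bar c]$, where

$$\bar c(x)=\max\{c(y):y\in\mathcal W,\ d(x,y)\le k\}.$$

The detector may thus take $c=1$ outside $\mathcal W$, and its constraint becomes $\mathbb E[1_{\mathcal W}(1-c)]\le\gamma$.

Given $c$, let $\mathbf S=\{y\in\mathcal W:c(y)>U\}$ with $U$ uniform on $[0,1]$. Then $\Pr(y\in\mathbf S)=c(y)$ on $\mathcal W$ and $\Pr(x\in\mathbf S^{+k})=\bar c(x)$ on $\mathcal L$. Conversely, given $\mathbf S$, the rule $c(y)=\Pr(y\in\mathbf S)$ on $\mathcal W$ satisfies $\bar c(x)\le\Pr(x\in\mathbf S^{+k})$. Hence the value is $M(\gamma)$.

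Suppose $M(\gamma)>0$. An optimal $c$ must have $\mathbb E[1_{\mathcal W}(1-c)]=\gamma$. Otherwise the rule equal to $(1-\epsilon)c$ on $\mathcal W$ and to $1$ elsewhere would be feasible and strictly better for small $\epsilon>0$. The claims on $P_W^*$ now follow from (2).

As the value of a linear program, $M$ is continuous, and it is nonincreasing. We have $P_W^*>p$ exactly when $M(\gamma)>\gamma$, which identifies $\gamma_D$. Mixing $\mathbf S=\mathcal W$ with $\mathbf S=\emptyset$ gives (4). For $k=n$, every $\mathcal S\subseteq\mathcal W$ satisfies $\mathbb P(\mathcal S^{+n}\setminus\mathcal W)\ge(1-p)\mathbb P(\mathcal S)/p$, which gives equality. ∎

### A. Exact solution for quota rules

Let the votes be independent. Choose sets $\mathcal A_j\subset\mathcal C$ with $\beta_j=P_j(\mathcal A_j)\in(0,1)$, and let $N=\sum_j1\{X_j\in\mathcal A_j\}$. A *quota set* is a set $\mathcal W=\{N\ge t\}$ with integer $1\le t\le n$. Majorities and supermajorities for a candidate or a coalition are examples. Put

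$$a=\mathbb P(t-k\le N<t),\qquad b=\mathbb P(t\le N<t+k).$$

The adversary will disguise narrow losses as narrow wins by the following coupling. The second step of its proof is a form of Efron's monotonicity theorem [14].

*Lemma 3.2:* Let $m\in\{k,\infty\}$. The law of $X$ given $t-k\le N<t-k+m$ and its law given $t\le N<t+m$ can be coupled at Hamming distance at most $k$.

*Proof:* We first couple the tallies. Let $N_-$ and $N_+$ have the two conditional laws of $N$. Clearly $N_+$ stochastically dominates $N_-$. The mass function $\pi$ of $N$ is a convolution of Bernoulli laws, so it is log-concave without internal zeros. Hence

$$\pi(i-k)\pi(i')\le\pi(i'-k)\pi(i)\qquad\text{for } i<i'.$$

Summing over $t\le i<s\le i'<t+m$ gives

$$\Pr(N_-+k<s)\Pr(N_+\ge s)\le\Pr(N_-+k\ge s)\Pr(N_+<s).$$

Thus $N_-+k$ dominates $N_+$, and the quantile coupling satisfies $0\le N_+-N_-\le k$.

It remains to couple the laws of $X$ given $N=i$ and given $N=i+1$ at distance one, since such couplings can be composed. We couple the indicator vectors $B$ and $B'$, where $B_j=1\{X_j\in\mathcal A_j\}$, so that $B\le B'$. We use induction on $n$, the case $n=1$ being trivial. If $\pi'$ is the mass function of $B_1+\dots+B_{n-1}$, then

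$$\Pr(B_n=1\mid N=i)=\frac{\beta_n\pi'(i-1)}{\beta_n\pi'(i-1)+(1-\beta_n)\pi'(i)}.$$

This is nondecreasing in $i$ by log-concavity, so we can arrange $B_n\le B_n'$. The remaining sums are then equal or consecutive. In the first case take the remaining indicators equal, and in the second apply the induction hypothesis. Finally, draw the votes given the indicators, using the same vote wherever $B_j=B_j'$. ∎

*Theorem 3.3:* Let the votes be independent and let $\mathcal W$ be a quota set. The following strategies form an equilibrium.

- The detector accepts records in $\mathcal K=\{t\le N<t+k\}$ with probability $(1-\gamma/b)_+$, and accepts all other records.
- On $\mathcal L$, the adversary draws $Y$ given $X$ from the coupling of Lemma 3.2 with $m=k$.

Consequently $M(\gamma)=a(1-\gamma/b)_+$ and $\gamma_D=ab/(a+b)$.

*Proof:* Here $\mathcal L=\{t-k\le N<t\}$, and every altered record lies in $\mathcal K$. The stated detector is feasible and yields $P_M=a(1-\gamma/b)_+$ against every strategy in $Q_A^k$. Against the stated adversary, any $c\in Q_D$ yields

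$$P_M=a\,\mathbb E[c(X)\mid X\in\mathcal K]\ge a(1-\gamma/b)_+ .$$

The pair is therefore a saddle point. Solving $M(\gamma)=\gamma$ gives $\gamma_D$. ∎

For $k=n$ we have $a=1-p$ and $b=p$, and we recover (1). For smaller budgets the detector spends all its false alarms on narrow wins.

### B. Deterrence for an arbitrary winning set

To bound (3) from below, we need to know how fast sets grow under enlargement. Define

$$\Psi(z)=(\sigma+12)z+2z|z|,\qquad G=\Phi\circ\Psi^{-1}.$$

*Lemma 3.4:* For independent votes there is a concave increasing bijection $g$ of $[0,1]$ such that $\mathbb P(\mathcal S^{+k})\ge g(\mathbb P(\mathcal S))$ for all $\mathcal S$, and $g(G(x))\ge G(x+k)$ for all real $x$.

*Proof:* *Step 1: an auxiliary function.* Let $\tau\ge8$. For $u=\Phi(z)$ put

$$r=\sqrt{1+z^2},\qquad\Delta=\tau+2r,\qquad J(u)=J_\tau(u)=\phi(z)/\Delta,$$

with $J(0)=J(1)=0$. Differentiation in $u$ gives

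$$J'=-\frac z\Delta-\frac{2z}{r\Delta^2},\qquad -J''=\frac{1}{J\Delta^3}\Big(\tau+\frac2r+\frac2{r^3}-\frac{8z^2}{r^2\Delta}\Big).$$

Since $\Delta\ge10$, the bracket lies in $(0,\tau+4]$. So $J$ is concave, and the limits of $J'$ at the endpoints show that $|J'|\le1/2$. Thus $h_\tau(u)=u+J_\tau(u)$ is a concave increasing bijection of $[0,1]$.

Fix $l\in(0,1)$ and let $I=[l,h_\tau(l)]$, an interval of length $J(l)$. On $I$ we have $J\ge J(l)/2$, and so

$$|d\Delta/du|\le\frac2{J\Delta}\le\frac2{5J(l)}.$$

Hence $\Delta$ varies by at most $2/5$ on $I$, and $r$ by at most $1/5$. Let $r_0$ and $\Delta_0=\tau+2r_0$ be their minima on $I$, and let $\varepsilon=\max_I|J'|$. From $|J'|\le(r+1/5)/\Delta$ we get $\varepsilon\le(r_0+2/5)/\Delta_0$. Therefore

$$\varepsilon\le2r_0/\Delta_0,\qquad(1-\varepsilon)\Delta_0\ge\tau,\qquad|J-J(l)|\le\varepsilon J(l)\ \text{ on }I.\tag{5}$$

*Step 2: one coordinate.* Let $\tau=8+s$ and $\tau'=8+\sqrt{s^2+v}$, where $s\ge0$ and $0<v\le1/4$. Let $U$ take values in $I$, with mean $u$ and variance at most $vJ(l)^2$. We claim that

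$$\mathbb E\,h_\tau(U)\ge h_{\tau'}(u).\tag{6}$$

Taylor's formula and (5) give

$$\mathbb E J(U)\ge J(u)\Big[1-\frac{v(\tau+4)}{2(1-\varepsilon)^2\Delta_0^3}\Big]\ge J(u)\Big[1-\frac{v(\tau+4)}{2\tau^2\Delta_0}\Big].$$

Also $1/2\ge\tau'-\tau\ge v/(2s+1)\ge v/(2(\tau-5))$, so

$$J_{\tau'}(u)=J(u)\Big[1-\frac{\tau'-\tau}{\Delta(u)+\tau'-\tau}\Big]\le J(u)\Big[1-\frac{v}{2(\tau-5)(\Delta_0+1)}\Big].$$

Since $(\Delta_0+1)/\Delta_0\le(\tau+1)/\tau$, claim (6) follows from $(\tau+4)(\tau+1)(\tau-5)\le\tau^3$. This is the inequality of arithmetic and geometric means.

*Step 3: induction.* We show that $\mathbb P(\mathcal S^{+1})\ge h_{8+\sigma}(\mathbb P(\mathcal S))$. This is trivial for $n=0$. For the inductive step take $s^2=\sum_{j<n}v_j$ and $v=v_n$.

Let $u_i$ be the probability of the section of $\mathcal S$ at $x_n=i$, and let $l=h_\tau^{-1}(\max_iu_i)$. The cases $l\in\{0,1\}$ are trivial. The section of $\mathcal S^{+1}$ at $i$ contains the enlargement of the section of $\mathcal S$ at $i$, and it contains every section of $\mathcal S$. Its probability is therefore at least $h_\tau(U_i)$, where $U_i=\max\{u_i,l\}\in I$.

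The variance of $U_{X_n}$ is convex in the vector $(U_i)$. Its maximum over $I^q$ is thus attained at a vertex and equals $v_nJ(l)^2$. Now (6) and $\mathbb EU_{X_n}\ge\mathbb P(\mathcal S)$ complete the induction.

*Step 4: iteration.* Take $\tau=8+\sigma$ and let $g$ be the $k$-fold iterate of $h_\tau$. It is a concave increasing bijection, and Step 3 gives the first assertion. Next, $\Psi'(z)\ge\tau+4r=\Delta+2r$. By (5), on $I$,

$$\frac{d}{du}G^{-1}(u)=\frac{\Psi'(z)}{J\Delta}\ge\frac{1+2r_0/\Delta_0}{(1+\varepsilon)J(l)}\ge\frac1{J(l)}.$$

Integrating over $I$ gives $G^{-1}(h_\tau(l))\ge G^{-1}(l)+1$. Iterating $k$ times gives the second assertion. ∎

*Theorem 3.5:* Let the votes be independent and $\mathcal W$ arbitrary. Write $p=G(x)$, and put $a_0=G(x+k)-p$ and $b_0=p-G(x-k)$. Then

$$M(\gamma)\ge a_0(1-\gamma/b_0)_+,\qquad\gamma_D\ge\frac{a_0b_0}{a_0+b_0}.$$

*Proof:* Lemma 3.4 gives $g(p)\ge p+a_0$ and $g(p-b_0)\ge p$. Let $\mathcal S\subseteq\mathcal W$. If $\mathbb P(\mathcal S)\ge p-b_0$, concavity yields

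$$\mathbb P(\mathcal S^{+k}\setminus\mathcal W)\ge g(\mathbb P(\mathcal S))-p\ge a_0\big(1-\mathbb P(\mathcal W\setminus\mathcal S)/b_0\big).$$

Otherwise the last expression is negative, so it is again a lower bound for the first. Take expectations in (3) and apply Theorem 3.1. ∎

For $n=10^6$ we have $\Psi(3)\le1554$. With $p=1/2$ and $k=1554$, this gives $a_0=b_0\ge\Phi(3)-1/2>0.498$, and hence $\gamma_D>0.249$.

### C. An adversary that also alters genuine wins

Under a budget, an adversary could gain by padding a narrow genuine win. We therefore also allow all kernels with $d(X,Y)\le k$, and require $P_F\le\gamma$ against each of them. This amounts to $\mathbb E[1-c(X)]\le\gamma$. Let $V(\gamma)$ be the resulting minimax value of $P_W$.

*Theorem 3.6:* For independent votes,

$$(p+a_0)(1-\gamma/p)_+\le V(\gamma)\le\mathbb P(\mathcal W^{+k})(1-\gamma/p)_+ .$$

For quota sets the upper bound is an equality.

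*Proof:* The level-set argument of Theorem 3.1 shows that $V$ is given by (3) with objective $\mathbb E_{\mathbf S}\mathbb P(\mathbf S^{+k})$. Mixing $\mathcal W$ and $\emptyset$ gives the upper bound. The lower bound follows from $g(u)\ge ug(p)/p$ for $u\le p$. For quota sets, Lemma 3.2 with $m=\infty$ gives $\mathbb P(\mathcal S^{+k})/\mathbb P(\mathcal W^{+k})\ge\mathbb P(\mathcal S)/p$ for all $\mathcal S\subseteq\mathcal W$, and hence equality. ∎

## IV. Asymptotics

### A. Close elections

We now show that the threshold in Theorem 3.5 is sharp for large $\sigma$. For $p=\Phi(z)$ and $\kappa>0$, define

$$\Gamma(p,\kappa)=\frac{(\Phi(z+\kappa)-p)\,(p-\Phi(z-\kappa))}{\Phi(z+\kappa)-\Phi(z-\kappa)}.$$

This increases strictly from $0$ to $p(1-p)$ as $\kappa$ goes from $0$ to $\infty$.

*Theorem 4.1:* For independent votes, every winning set and every $k$,

$$\Gamma(p,k/\sigma)-11/\sigma\le\gamma_D\le p(1-p).$$

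For a quota set whose sets $\mathcal A_j$ attain $v_j$, we have $|\gamma_D-\Gamma(p,k/\sigma)|\le3/\sigma$. This includes majority between two candidates.

*Proof:* Write $\Gamma=AB/(A+B)$ with $A=\Phi(z+\kappa)-p$ and $B=p-\Phi(z-\kappa)$. Log-concavity of $\Phi$ gives

$$-1\le\partial_pA=\phi(z+\kappa)/\phi(z)-1\le A/p\le A/B.$$

Symmetrically, $-B/A\le\partial_pB\le1$. Hence

$$|\partial_p\Gamma|=\frac{|B^2\partial_pA+A^2\partial_pB|}{(A+B)^2}\le1 .$$

Suppose a distribution function $F$ satisfies $\sup_x|F(x)-\Phi(x/\sigma)|\le\epsilon$. Let $p=F(x)$, and suppose $a'=F(x+k)-p$ and $b'=p-F(x-k)$ are positive. Replacing $F$ by $\Phi(\cdot/\sigma)$ changes $a'$ and $b'$ by at most $2\epsilon$ each, and $p$ by at most $\epsilon$. The partial derivatives of $a'b'/(a'+b')$ are positive with sum at most one. Therefore

$$|a'b'/(a'+b')-\Gamma(p,k/\sigma)|\le3\epsilon .$$

For $F=G$ we may take $\epsilon=3.5/\sigma$, because

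$$|\Phi(z)-\Phi(\Psi(z)/\sigma)|\le\phi(z)(12|z|+2z^2)/\sigma\le3.5/\sigma .$$

Theorem 3.5 and (4) then give the first claim.

For the quota set, let $F$ be the distribution function of $\mathbb EN-N$, whose variance is $\sigma^2$. The Berry–Esseen inequality for independent summands, which holds with constant one [15], allows $\epsilon=\sigma^{-3}\sum_j\mathbb E|B_j-\beta_j|^3\le1/\sigma$. Theorem 3.3 gives the second claim. ∎

Suppose $p$ stays bounded away from $0$ and $1$. If $k/\sqrt n\to\infty$, then $a_0=1-p-o(1)$ and $b_0=p-o(1)$. For each fixed $\gamma<p$, all of (1) then holds up to $o(1)$, whatever the winning set. For i.i.d. votes and $k=O(\sqrt n)$, Theorem 4.1 shows that this fails for the quota sets above.

### B. A trailing candidate under plurality

Let the votes be i.i.d. with a law $P$ of full support, and suppose $P(0)<\max_iP(i)$. As in [1], let

$$\mathcal P_{\mathcal W}=\{Q:Q(0)\ge Q(i)\ \forall i\},\qquad\mathcal W^n=\{y:\hat P_y\in\mathcal P_{\mathcal W}\},\qquad p_n=\mathbb P(\mathcal W^n).$$

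Let $Q^*$ be the unique minimizer of $D(\cdot\|P)$ on $\mathcal P_{\mathcal W}$, with minimum $D^*>0$. Let $\nu_n=\mathbb P(\cdot\mid\mathcal W^n)$.

There are at most $(n+1)^q$ types, and the class of a type $Q$ has probability between $(n+1)^{-q}e^{-nD(Q\|P)}$ and $e^{-nD(Q\|P)}$ [16]. Every $Q\in\mathcal P_{\mathcal W}$ is a limit of winning types, obtained by rounding the rivals' shares down. It follows that $p_n=e^{-nD^*+o(n)}$, and that the type converges to $Q^*$ in $\nu_n$-probability.

We use two further facts. The distance from $x$ to the class of a type $Q$ is $n\|\hat P_x-Q\|$. Also, the sets in (3) may be taken *symmetric*, that is, unions of type classes. Indeed, $\mathbb E[1_{\mathcal L}\bar c]$ is convex in $c$ and invariant under permutations of the voters, so we may average an optimal $c$ over permutations before taking level sets.

For $\alpha\ge D^*$ define

$$\delta(\alpha)=\min\{\|P-Q\|:Q\in\mathcal P_{\mathcal W},\ D(Q\|P)\le\alpha\}.$$

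*Theorem 4.2:* Suppose that $k_n/n\to\delta$, that $-\frac1n\log\gamma_n\to\alpha\in[D^*,\infty)$, and that $\gamma_n/p_n\to\gamma_0\in[0,1)$.

1) If $\delta>\delta(\alpha)$, then $P_M^*$ and $P_W^*$ tend to $1-\gamma_0$.
2) If $\delta<\delta(\alpha)$, then both tend to $0$.

*Proof:* By (2), $|P_W^*-P_M^*|\le p_n\to0$, so it suffices to study $M(\gamma_n)$.

1) Choose $\epsilon>0$ and $Q\in\mathcal P_{\mathcal W}$ with $\|P-Q\|<\delta-3\epsilon$, as follows. If $\alpha=D^*$, take $Q=Q^*$. Otherwise move a minimizer for $\delta(\alpha)$ slightly towards $Q^*$, so that $D(Q\|P)<\alpha$. Let $\mathcal V_n$ consist of the winning strings with type within $\epsilon$ of $Q$. In the first case $\mathbb P(\mathcal V_n)/p_n\to1$. In the second, $\gamma_0=0$ and $\gamma_n/\mathbb P(\mathcal V_n)\to0$. So $\gamma_n/\mathbb P(\mathcal V_n)\to\gamma_0$ in both cases.

By Markov's inequality, a feasible symmetric $\mathbf S$ misses $\mathcal V_n$ with probability at most $\gamma_n/\mathbb P(\mathcal V_n)$. When it meets $\mathcal V_n$ and $n$ is large, $\mathbf S^{+k_n}$ contains all strings with type within $\epsilon$ of $P$. Thus $M(\gamma_n)\ge1-\gamma_0-o(1)$, and (4) gives the reverse inequality.

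2) By compactness, $\delta(\alpha+\epsilon)>\delta+2\epsilon$ for some $\epsilon>0$. Let $\mathcal S$ consist of the winning strings with $D(\hat P_y\|P)\le\alpha+\epsilon$. For large $n$,

$$\mathbb P(\mathcal W^n\setminus\mathcal S)\le(n+1)^qe^{-n(\alpha+\epsilon)}\le\gamma_n,$$

and no string in $\mathcal S^{+k_n}$ has type within $\epsilon$ of $P$. Hence $M(\gamma_n)\to0$. ∎

We next examine the transition at $\delta^*=\delta(D^*)=\|P-Q^*\|$. The law $Q^*$ has full support, since $\mathcal P_{\mathcal W}$ contains the uniform law. The KKT conditions give multipliers $\lambda_i\ge0$, $i\ne0$, with $\lambda_i(Q^*(0)-Q^*(i))=0$ and

$$Q^*(i)=P(i)e^{D^*-\lambda_i}\quad(i\ne0),\qquad Q^*(0)=P(0)e^{D^*+\sum_i\lambda_i}.\tag{7}$$

For example, if $P=(0.1,0.6,0.3)$, then (7) holds with $Q^*$ uniform, and $\delta^*=4/15$. Any fraction above $1/4$ suffices to overturn the count. For $\alpha=D^*$ and a budget between these two fractions, the adversary can change the winner but is caught with probability tending to one.

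Let $\mathcal T=\{i:Q^*(i)=Q^*(0)\}$ and $\mathcal B=\{i:P(i)>Q^*(i)\}$. By (7), $\mathcal B$ is a nonempty subset of $\mathcal T\setminus\{0\}$. We call $P$ *regular* if $\lambda_i\notin\{0,D^*\}$ for all $i\in\mathcal T\setminus\{0\}$. In that case $P(i)\ne Q^*(i)$ for every $i$. Put

$$\rho=Q^*(\mathcal T),\qquad s_1=\sqrt{P(\mathcal B)(1-P(\mathcal B))},\qquad s_2=\frac{|\mathcal B|}{|\mathcal T|}\sqrt{\rho(1-\rho)}.$$

*Lemma 4.3:* If $P$ is regular, then under $\nu_n$ the variable $\eta(y)=\sqrt n(\hat P_y(\mathcal B)-Q^*(\mathcal B))$ converges in law to a centered normal variable of variance $s_2^2$, which may be zero.

*Proof:* Let $N_i$ be the tally of candidate $i$. Put $m=|\mathcal T|\ge2$, $N_{\mathcal T}=\sum_{i\in\mathcal T}N_i$ and $w=(N_0-N_i)_{i\in\mathcal T\setminus\{0\}}$. By (7), $\nu_n$ is the law $(Q^*)^n$ reweighted by $e^{-\lambda\cdot w}1_{\mathcal W^n}$. This weight is at most one.

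Under $(Q^*)^n$, the total $N_{\mathcal T}$ is binomial with parameters $n$ and $\rho$. Given $N_{\mathcal T}=t$, the tallies in $\mathcal T$ are uniform multinomial. By Stirling's formula, $t^{(m-1)/2}\Pr(w\mid N_{\mathcal T}=t)$ is uniformly bounded. It vanishes unless $m$ divides $t+\sum_iw_i$. For fixed $w$, along such $t$, it tends to a positive constant that does not depend on $w$.

By regularity, $e^{-\lambda\cdot w}$ is summable over $w\ge0$. So the weight $e^{-\lambda\cdot w}1\{w\ge0\}$ has mean of order $n^{-(m-1)/2}$. The events $|N_{\mathcal T}/n-\rho|>\epsilon$, and $N_i>N_0$ for $i\notin\mathcal T$, are exponentially rare under $(Q^*)^n$ and hence negligible. By dominated convergence, the $\nu_n$-law of $(N_{\mathcal T},w)$ is within $o(1)$ in total variation of the law proportional to

$$\Pr(\mathrm{Bin}(n,\rho)=t)\;e^{-\lambda\cdot w}\;1\Big\{w\ge0,\ m\text{ divides }t+\sum_iw_i\Big\}.$$

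Thus $w$ is tight, and the binomial law is reweighted by a positive periodic function of $t$. If $\rho<1$, the de Moivre–Laplace local theorem shows that the binomial has the same normal limit on each residue class. If $\rho=1$, then $N_{\mathcal T}=n$. Finally, $\sum_{i\in\mathcal B}N_i-|\mathcal B|N_{\mathcal T}/m$ is a linear function of $w$, and so is tight. The lemma follows. ∎

For real $\kappa$, define $f(0)=0$ and

$$f(u)=\Phi\Big(\frac{\kappa+s_2\Phi^{-1}(u)}{s_1}\Big),\qquad0<u<1 .$$

Let $\breve f$ be the greatest convex function on $[0,1)$ that lies below $f$.

*Theorem 4.4:* Let $P$ be regular, $k_n=n\delta^*+\kappa\sqrt n+o(\sqrt n)$, and $\gamma_n/p_n\to\gamma_0\in(0,1)$. Then $P_M^*$ and $P_W^*$ tend to $\breve f(1-\gamma_0)$.

*Proof:* Up to an error of at most $p_n$, $M(\gamma_n)$ is the minimum of $\mathbb E_{\mathbf S}\mathbb P(\mathbf S^{+k_n})$ over symmetric $\mathbf S$ with $\mathbb E_{\mathbf S}\nu_n(\mathbf S)\ge1-\gamma_n/p_n$. The variable $\xi(x)=\sqrt n(\hat P_x(\mathcal B)-P(\mathcal B))$ is asymptotically centered normal under $\mathbb P$, with variance $s_1^2$. We always have

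$$\|\hat P_x-\hat P_y\|\ge\delta^*+(\xi(x)-\eta(y))/\sqrt n.\tag{8}$$

By regularity, equality holds when $\hat P_x$ and $\hat P_y$ lie in small fixed neighborhoods of $P$ and $Q^*$.

*Upper bound.* For $u\in(0,1)$ and $\epsilon>0$, let

$$\mathcal S_n=\{y\in\mathcal W^n:\eta(y)\le s_2\Phi^{-1}(u)+\epsilon\}.$$

Lemma 4.3 gives $\liminf\nu_n(\mathcal S_n)\ge u$, and (8) gives $\limsup\mathbb P(\mathcal S_n^{+k_n})\le f(u)+\epsilon/s_1$. For $u=0$ use the empty set. A finite mixture of such sets whose parameters have mean $u'>1-\gamma_0$ is eventually feasible. Letting $\epsilon\downarrow0$ and optimizing the mixture gives $\limsup M(\gamma_n)\le\breve f(u')$. Now let $u'\downarrow1-\gamma_0$, using the continuity of $\breve f$ on $(0,1)$.

*Lower bound.* Suppose that symmetric sets $\mathcal S_n$ satisfy $\liminf\nu_n(\mathcal S_n)>u>0$. By Lemma 4.3, for large $n$ the set $\mathcal S_n$ contains a type class near $Q^*$ with $\eta>s_2\Phi^{-1}(u)-\epsilon$. By equality in (8), $\mathcal S_n^{+k_n}$ then contains every $x$ with type near $P$ and

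$$\xi(x)\le\kappa+s_2\Phi^{-1}(u)-2\epsilon.$$

Since $\epsilon$ is arbitrary, $\liminf\mathbb P(\mathcal S_n^{+k_n})\ge f(u)$.

Let $\ell$ be a supporting line of $\breve f$ at $1-\gamma_0$. It lies below $f$, and it is nondecreasing because $\breve f\ge0=\breve f(0)$. Apply the preceding paragraph along subsequences on which $\nu_n(\mathcal S_n)$ converges, using $\ell(0)\le0$ if the limit is zero. This shows that

$$\mathbb P(\mathcal S^{+k_n})\ge\ell(\nu_n(\mathcal S))-o(1)$$

uniformly over symmetric $\mathcal S\subseteq\mathcal W^n$. Taking expectations gives $\liminf M(\gamma_n)\ge\ell(1-\gamma_0)=\breve f(1-\gamma_0)$. ∎

With two candidates, $P$ is always regular and $s_2=0$. The limit is then $(1-\gamma_0)\Phi(\kappa/s_1)$, in agreement with Theorem 3.3.

## V. Adversary with Multiple Types

Suppose the adversary has a private type $i$ in a finite set $\Theta$, drawn from $P_\theta$ independently of $X$. Type $i$ has budget $k_i\ge1$ and winning set $\mathcal W_i$, with $0<\mathbb P(\mathcal W_i)<1$. It is restricted as in Section II, with $\mathcal L_i=\mathcal W_i^{+k_i}\setminus\mathcal W_i$. The probabilities $P_F$, $P_M$ and $P_W$ are averaged over the type. Unlike [1], we allow the winning sets to overlap.

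For positive numbers $a_i,b_i$, consider the linear program

$$\min_{c\in[0,1]^\Theta}\sum_iP_\theta(i)a_ic_i\quad\text{s.t.}\quad\sum_iP_\theta(i)b_i(1-c_i)\le\gamma.\tag{9}$$

The program in [1, Definition 5.2] is the case $a_i=1-\mathbb P(\mathcal W_i)$, $b_i=\mathbb P(\mathcal W_i)$.

*Theorem 5.1:* An equilibrium exists, and every equilibrium satisfies the following.

1) $P_M^*$ is the minimum of $\mathbb E_{\mathbf S}\sum_iP_\theta(i)\mathbb P((\mathbf S\cap\mathcal W_i)^{+k_i}\setminus\mathcal W_i)$ over random $\mathbf S\subseteq\mathcal C^n$ with $\mathbb E_{\mathbf S}\sum_iP_\theta(i)\mathbb P(\mathcal L_i^c\setminus\mathbf S)\le\gamma$.
2) For independent votes, $P_M^*$ is at least the value of (9), where $(a_i,b_i)$ is the pair that Theorem 3.5 assigns to $(\mathcal W_i,k_i)$.
3) For independent votes, suppose there are two types with a common budget, $\mathcal W_1$ is a quota set and $\mathcal W_2$ is its complement. Then $P_M^*$ equals the value of (9) with $(a_1,b_1)=(a,b)$ and $(a_2,b_2)=(b,a)$, where $a,b$ are as in Section III-A.

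*Proof:* 1) We have $P_F=\sum_iP_\theta(i)\mathbb E[1_{\mathcal L_i^c}(1-c)]$. Neither this nor $P_W-P_M$ depends on the adversary. The saddle-point and level-set arguments of Theorem 3.1 therefore apply, with $\mathbf S=\{y\in\mathcal C^n:c(y)>U\}$.

2) For a feasible detector, let $\gamma_i=\mathbb E[1_{\mathcal W_i}(1-c)]$. Then $\sum_iP_\theta(i)\gamma_i\le\gamma$, so the numbers $c_i=(1-\gamma_i/b_i)_+$ are feasible in (9). By Theorem 3.5, type $i$ can secure a missed-detection probability of at least $a_ic_i$.

3) The complement of a quota set is a quota set for the complementary sets $\mathcal A_j^c$. The lower bound thus follows as in 2), using Theorem 3.3. For the upper bound, take an optimal $(c_1,c_2)$ in (9). Accept with probability $c_1$ on $\mathcal L_2$, with probability $c_2$ on $\mathcal L_1$, and always elsewhere. Records altered by type 1 lie in $\mathcal L_2$, and those altered by type 2 lie in $\mathcal L_1$. Hence $P_M$ is the objective of (9), and $P_F$ is the left side of its constraint. ∎

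## VI. Conclusion

We extended the equilibrium theorem of [1] from an unlimited adversary to every tampering budget. For independent votes, quota rules have the exact deterrence threshold $ab/(a+b)$. No winning set has a threshold below $\Gamma(p,k/\sigma)-11/\sigma$, and suitable quota rules are within $3/\sigma$ of $\Gamma(p,k/\sigma)$. For a trailing candidate under plurality with i.i.d. votes, we found the critical budget and, for regular distributions with a proportional false-alarm level, the limit in the critical window. We have not obtained a closed form at finite $n$ for plurality with three or more candidates.
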